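# Decompositions of Proper Scoring Rules in One Step: Adjustment as Conditioning on a Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The expected loss of a class probability estimator has several causes. Kull and Flach separated them by proving that expected divergences add up along the sequence of original scores, adjusted scores, calibrated scores, true posteriors and labels. Their proof combines a lemma on conditional expectations, an intermediate theorem, a change of classifier and a separate calculation for adjustment. We replace these with one argument of a few lines. The error of every decomposition is a slope times a residual, and there is always a variable that determines the slope and given which the residual has mean zero. For adjustment this variable is a constant. The proof does not need strict properness and allows infinite losses. We also replace the inductive proof that multiplicative adjustment exists with a short maximality argument.

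## 1 Introduction

A proper scoring rule tells us how well a classifier estimates class probabilities, but not how to improve it. The scores may be wrong on average, or miscalibrated in some other way. They may merge instances that should be kept apart, or the task may simply be noisy.

Kull and Flach [9] attached a loss to each of these four causes and showed that the four add up to the total. Their main result, Theorem 4, gives ten identities, one for each ordered triple from a list of five random vectors. In seven triples the middle vector is a conditional expectation of the label, and a classical argument applies [1,3,4]. In the other three it is the adjusted score, which in general is not such a conditional expectation. These three have been given a separate proof.

We show that the separation is unnecessary. The classical argument conditions on enough information to fix the first two vectors of the triple. It suffices to fix only the way in which the difference of their losses varies with the class. The coherence assumption of [9] says that for adjustment this takes no information at all. One argument therefore proves all ten identities.

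Section 2 sets up the notation and Section 3 introduces the ideal, calibrated and adjusted scores. Section 4 states the decomposition theorems and explains the argument. Section 5 compares it with earlier proofs and Section 6 concludes. Theorems 1–4 are due to [9] and keep their numbers. The Appendix proves all four, using only basic properties of expectation and compactness.

## 2 Proper Scoring Rules

### 2.1 Scoring Rules and Divergence

There are $k$ classes, and class $j$ is encoded by the unit vector $e_j$. A *score vector* has $k$ real entries adding up to 1. A scoring rule is a measurable function giving a loss $\phi(p,e_j)\in[0,\infty]$ to score vector $p$ on class $j$. Its domain contains all probability vectors and possibly other score vectors. The standard examples are log-loss $-\log p_j$ and Brier score $\|p-e_j\|^2$, the latter defined on all score vectors.

The expected score and the divergence are

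$$\mathsf s(p,q)=\sum_{j=1}^k\phi(p,e_j)\,q_j,\qquad \mathsf d(p,q)=\mathsf s(p,q)-\mathsf s(q,q).$$

For these expressions to make sense, we take $0\cdot\infty=0$, require $\mathsf s(q,q)$ to be finite, and allow negative entries in $q$ only when the losses involved are finite. The rule is *proper* if $\mathsf d\ge0$, and *strictly proper* if moreover $\mathsf d(p,q)=0$ only for $p=q$. Both examples are strictly proper and have $\mathsf d(p,e_j)=\phi(p,e_j)$.

### 2.2 Expected Loss

Let $X$ be the features of a random instance and $Y\in\{e_1,\dots,e_k\}$ its label. A classifier $f$ outputs the probability vector $S=f(X)$, and we wish to decompose $\mathbb E[\mathsf d(S,Y)]$. The distribution of $(X,Y)$ is arbitrary, so empirical losses are included. Expected divergences take values in $[0,\infty]$.

## 3 Ideal, Calibrated and Adjusted Scores

### 3.1 Ideal Scores $Q$ and Calibrated Scores $C$

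The ideal scores are $Q=\mathbb E[Y\mid X]$ and the calibrated scores are $C=\mathbb E[Y\mid S]$.

*Example 1.* Table 1 shows a binary task with four equally likely feature values. The classifier merges the first two values and the last two, and $C$ averages $Q$ over each pair.

**Table 1.** The running example, showing the entries for class 1. Column $A_1$ is obtained by additive adjustment.

| $X$ | $S_1$ | $A_1$ | $C_1$ | $Q_1$ |
|---|---|---|---|---|
| 1 | 0.6 | 0.7 | 0.8 | 1.0 |
| 2 | 0.6 | 0.7 | 0.8 | 0.6 |
| 3 | 0.2 | 0.3 | 0.2 | 0.3 |
| 4 | 0.2 | 0.3 | 0.2 | 0.1 |
| mean | 0.4 | 0.5 | 0.5 | 0.5 |

### 3.2 Adjusted Scores $A$

**Definition 1 ([9]).** A random score vector $A$ is *adjusted* to a class distribution $\pi$ if $\mathbb E[A]=\pi$.

The entries of $A$ add up to 1, as the proof in [9] also requires, but they may be negative. *Additive adjustment* takes $A=S+b$ with $b=\pi-\mathbb E[S]$. *Multiplicative adjustment* takes $A_i=w_iS_i/\sum_jw_jS_j$, with weights supplied by the next theorem.

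**Theorem 1 (Existence of weights).** *For every random vector $S$ with $k\ge2$ positive real entries and every class distribution $\pi$, there are $w_1,\dots,w_k\ge0$, not all zero, with*

$$\mathbb E\left[\frac{w_iS_i}{\sum_jw_jS_j}\right]=\pi_i,\qquad i=1,\dots,k.$$

The proof fixes one weight and makes the others as large as possible without exceeding their targets.

## 4 Decomposition Theorems

### 4.1 Decompositions without Adjustment

**Theorem 2.** *For every proper scoring rule, each subsequence $V_1,V_2,V_3$ of $S,C,Q,Y$ satisfies*

$$\mathbb E[\mathsf d(V_1,V_3)]=\mathbb E[\mathsf d(V_1,V_2)]+\mathbb E[\mathsf d(V_2,V_3)].\tag{1}$$

We do not use this as a step towards the main theorem. The same proof gives both.

### 4.2 Decompositions with Adjustment

**Definition 2 ([9]).** A score vector $A=\alpha(S)$ is a *coherent adjustment* of $S$ for $\phi$ if it is adjusted to $\mathbb E[Y]$ and, for all $i,j$, the quantity

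$$\big(\phi(S,e_j)-\phi(A,e_j)\big)-\big(\phi(S,e_i)-\phi(A,e_i)\big)\tag{2}$$

is non-random.

In particular, the losses of $S$ and $A$ are finite, since otherwise (2) is undefined for $i=j$.

**Theorem 3.** *Let $\pi=\mathbb E[Y]$. For Brier score, additive adjustment is coherent. For log-loss, multiplicative adjustment is coherent whenever (2) is defined, that is, when scores and weights are positive.*

We can now state the main theorem.

**Theorem 4.** *If $A$ is a coherent adjustment of $S$ for a proper scoring rule, then each subsequence $V_1,V_2,V_3$ of $S,A,C,Q,Y$ satisfies (1).*

Applying it three times gives the decomposition into adjustment loss, post-adjustment calibration loss, grouping loss and irreducible loss:

$$\mathbb E[\mathsf d(S,Y)]=\mathbb E[\mathsf d(S,A)]+\mathbb E[\mathsf d(A,C)]+\mathbb E[\mathsf d(C,Q)]+\mathbb E[\mathsf d(Q,Y)].$$

For Brier score in the running example, this reads $0.36=0.02+0.02+0.05+0.27$.

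### 4.3 One Reason for All Ten Decompositions

The function $q\mapsto\mathsf d(V_1,q)-\mathsf d(V_2,q)$ is affine, and its value at $V_2$ is $\mathsf d(V_1,V_2)$. So (1) says that moving from $V_2$ to $V_3$ does not change this function on average. This happens as soon as some variable $W$ determines the slope, while the residual $V_3-V_2$ has mean zero given $W$. For $V_2=A,C,Q$ we can take $W$ to be a constant, $S$ and $X$, respectively.

In the running example, consider Brier score and use the class 1 entry as the coordinate.

- For the triple $S,A,Q$, the slope is $0.4$ in every row. The residuals $0.3,-0.1,0,-0.2$ cancel over the whole table.
- For the triple $A,C,Q$, the slope is $0.4$ in the first two rows and $-0.4$ in the last two. The residuals $0.2,-0.2,0.1,-0.1$ cancel within each pair.

## 5 Related Work

The calibration–refinement decomposition for general proper scoring rules is due to DeGroot and Fienberg [6] and, for multiple classes, to Bröcker [3]. The corresponding argument for Bregman divergences is used by Banerjee *et al.* [1].

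Kull and Flach [9] reach Theorem 4 in four stages. They prove a lemma on conditional expectations and derive Theorem 2 from it in two cases. They then treat $V_1=A$ by changing the classifier to $\alpha\circ f$, which relies on the further fact that $\mathbb E[Y\mid A]=\mathbb E[Y\mid S]$. Finally they treat $V_2=A$ by direct calculation.

That last calculation is the closest precursor of our proof, and it already contains the subtraction of the class 1 term that we use. Our contribution is to observe that, once carried out conditionally on $W$, it proves the entire theorem. The first three stages and the fact about $\mathbb E[Y\mid A]$ can then be dropped. We also treat infinite losses, which the printed proof does not discuss.

Among later treatments, Charpentier and Fernandes Machado [4] give decompositions for arbitrary nested $\sigma$-algebras. Their intermediate predictions are conditional distributions of the label, so the triples with $V_2=A$ would still need a second argument. Heiser *et al.* [8] construct adjustment procedures for general proper losses on finite datasets, and quote the decomposition from [9]. We know of no earlier proof that covers all ten triples with one argument.

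The algebra itself is standard. Equation (4) below is the scoring-rule form of the three-point identity for Bregman divergences [5]. Gopalan *et al.* [7] use products of a loss slope and a residual to connect loss minimisation with calibration and multiaccuracy.

For Theorem 1, the proof in [9] builds nested solution maps by induction and applies the intermediate value theorem to them, which requires those maps to be continuous. Another route is convex optimisation, used for finite datasets in [8]. The same equations arise in inverting market shares in discrete choice models [2]. Our proof needs no induction, differentiation or fixed-point theorem. It borrows the idea of a maximal subsolution from Perron's method; see [10] for related monotonicity methods for finite systems of equations.

## 6 Conclusions

The decompositions through adjusted, calibrated and ideal scores are one identity, averaged conditionally on nothing, on the scores, or on the features. This gives a proof of the theorem of Kull and Flach without auxiliary lemmas or reductions. It also explains their coherence condition, which is exactly the requirement that the slope in this identity is non-random.

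## Appendix: Proofs of the Theorems

**Proof of Theorem 1:** Relabel the classes so that $\pi_k>0$, and fix $w_k=1$. For $w_1,\dots,w_{k-1}\ge0$ put $t_i(w)=\mathbb E[w_iS_i/\sum_jw_jS_j]$. These functions add up to 1 and are continuous by bounded convergence. The set

$$K=\{w:\ t_i(w)\le\pi_i\text{ for all }i<k\}$$

is closed and contains $(0,\dots,0,1)$. It is also bounded, because for $w\in K$ and $i<k$ we have

$$0<\pi_k\le t_k(w)\le\mathbb E\left[\frac{S_k}{w_iS_i+S_k}\right],$$

and the right side tends to 0 as $w_i\to\infty$.

Choose $w\in K$ with the largest sum of entries. Suppose that $t_i(w)<\pi_i$ for some $i<k$. A small increase of $w_i$ preserves this inequality and increases no other $t_j$, so it stays in $K$, contradicting the choice of $w$. Hence $t_i(w)=\pi_i$ for all $i<k$, and therefore also for $i=k$. □

**Proof of Theorems 2 and 4:** Let $W$ be a constant, $S$ or $X$, according as $V_2$ is $A$, $C$ or $Q$. By the tower property, or by $\mathbb E[A]=\mathbb E[Y]$ for the vector $A$,

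$$\mathbb E[V_3\mid W]=\mathbb E[Y\mid W]=\mathbb E[V_2\mid W].\tag{3}$$

Put $g_j=\phi(V_1,e_j)-\phi(V_2,e_j)$, assuming for now that these losses are finite. By definition, $\mathsf d(V_1,V_3)-\mathsf d(V_2,V_3)=\sum_jg_jV_{3,j}$ and $\mathsf d(V_1,V_2)=\sum_jg_jV_{2,j}$. Since the entries of $V_3-V_2$ add up to 0,

$$\mathsf d(V_1,V_3)=\mathsf d(V_1,V_2)+\mathsf d(V_2,V_3)+\sum_j(g_j-g_1)(V_{3,j}-V_{2,j}).\tag{4}$$

Each $g_j-g_1$ is a function of $W$: for $V_2=A$ this is coherence, and otherwise $V_1$ and $V_2$ are themselves functions of $W$. By (3), the last sum therefore has mean zero given $W$, and taking expectations gives (1).

This is the whole proof for bounded losses. It extends to the general case as follows.

*Unbounded losses.* Take the expectations over the event $\{\max_j|g_j-g_1|\le n\}$. This event is determined by $W$, so the last sum in (4) is integrable over it with integral zero. The divergences are non-negative, so (1) follows by monotone convergence as $n\to\infty$.

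*Infinite losses.* Coherence excludes these when $V_2=A$, so here $V_2=\mathbb E[V_3\mid W]$. Where $V_{2,j}=0$ we have $V_{3,j}=0$ almost surely. There class $j$ contributes to none of the three divergences, and we set $g_j=0$. Where $V_{2,j}>0$, the loss $\phi(V_2,e_j)$ is finite because $\mathsf s(V_2,V_2)$ is. Thus $g_j$ is a function of $W$ with values in $(-\infty,\infty]$. If all $g_j$ are almost surely finite, the proof above applies unchanged. Otherwise some event $B=\{g_j=\infty\}$ has positive probability, and $\mathbb E[1_BV_{3,j}]=\mathbb E[1_BV_{2,j}]>0$. As $\phi(V_1,e_j)=\infty$ on $B$, each of $\mathsf d(V_1,V_3)$ and $\mathsf d(V_1,V_2)$ is infinite with positive probability. Both sides of (1) are then infinite. □

**Proof of Theorem 3:** The difference $\phi(S,e_j)-\phi(A,e_j)$ equals $2b_j+\|S\|^2-\|A\|^2$ for Brier score with additive adjustment. It equals $\log w_j-\log\sum_mw_mS_m$ for log-loss with multiplicative adjustment. In both expressions the random part does not depend on $j$, so it cancels in (2). □
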